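\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{xcolor,mdframed}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ls}{\mathcal{L}^*}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}

\title{Gradient-Flow Identifiability Follows from One Test Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guan, Janssen, Lanzetti, Terpin, Schiebinger and Robeva showed that the
temporal marginals of a gradient-flow SDE determine its drift and its
diffusivity exactly when they are not constant in time. Their proof imports
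two substantial results: an entropy minimization principle on path space, and
a uniqueness theorem for stationary Fokker--Planck equations that rests on
elliptic regularity theory. We replace both by one application of the
Cauchy--Schwarz inequality. The resulting proof takes about a page, works
under the original hypotheses, and uses only calculus and textbook facts about
SDEs. It also shows that two distinct marginals at random times, rather than
three, single out the true parameters among countably many candidates, with no
extra smoothness.
\end{abstract}

\section{INTRODUCTION}

Single-cell experiments record how a population is distributed at successive
times, but not how any one of its members moves. A common model for such data
\citep{hashimoto,weinreb,lavenant} is the \emph{gradient-flow} stochastic
differential equation (SDE)
\begin{equation}\label{eq:sde}
  \dd X_t=-\nabla\Psi(X_t)\dd t+\sigma\dd W_t ,
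\end{equation}
of which one sees only the laws $p_t$ of $X_t$. \citet[Theorem~3.2]{guan}
settled what these laws reveal:
\begin{mdframed}[hidealllines=true,backgroundcolor=orange!6]
\centering
$(p_t)_{t\in[0,T]}$ determines $(-\nabla\Psi,\sigma^2)$
$\iff$ $t\mapsto p_t$ is not constant.
\end{mdframed}
They subtract the Fokker--Planck equations of two candidate models and then
quote one theorem for each of two cases. For equal diffusivities they use the
characterization of the law of \eqref{eq:sde} as an entropy minimizer on path
space \citep[Theorem~2.1]{lavenant}. For unequal diffusivities they use a
uniqueness theorem for elliptic equations for measures
\citep[Theorem~4.1.6]{bkrs}, which builds on Sobolev regularity of solutions
and Harnack's inequality. Nearly all of the work lies inside these two results,
so it is natural to ask:
\begin{mdframed}[hidealllines=true,backgroundcolor=gray!8]
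\centering
Q: \emph{Can identifiability be proved directly, with neither theory?}
\end{mdframed}

\paragraph{Contributions.}
We give such a proof. We keep the subtraction step of \citet{guan}. With
$V=\Psi_1-\Psi_2$ and $a=(\sigma_1^2-\sigma_2^2)/2$, it says that the residual
flux $p_t\nabla V+a\nabla p_t$ has zero divergence. Lemma~\ref{lem:flux} shows
that the flux itself is zero, by the same calculation for every real $a$:
\begin{mdframed}[hidealllines=true,backgroundcolor=blue!5]
\centering
$\nabla\cdot(p_t\nabla V+a\nabla p_t)=0
 \quad\Longrightarrow\quad p_t\nabla V+a\nabla p_t=0$.
\end{mdframed}
This first-order equation can be solved at sight. If $a=0$, the drifts agree.
If $a\ne0$, then $p_t\propto e^{-V/a}$ for every $t$.

To prove the implication, we blur $p_t$ at scale $\varepsilon$ into a density
$\rho$ and use $V+a\log\rho$ as a test function. This adapts an idea of
\citet{br}. Section~\ref{sec:related} explains what is borrowed and which steps
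disappear.

\section{MATHEMATICAL SETUP}\label{sec:setup}

Our hypotheses are those of \citet{guan}. Every potential is in $C^1(\R^d)$ and
has a Lipschitz gradient, which therefore grows at most linearly. Every
diffusivity $\sigma^2$ is a positive constant. The initial law $p_0$ is any
probability measure with finite second moment, $X_0$ is independent of $W$, and
$T>0$.

Then \eqref{eq:sde} has a unique solution. It is a time-homogeneous Markov
process, and each $p_t$ has finite second moment. By It\^o's formula, for all
$\varphi\in C_c^\infty(\R^d)$ and $t\ge0$,
\begin{equation}\label{eq:fp}
  \frac{\dd}{\dd t}\int\varphi\dd p_t
  =\int\Bigl(\frac{\sigma^2}{2}\Delta\varphi
     -\nabla\Psi\cdot\nabla\varphi\Bigr)\dd p_t .
\end{equation}
This is the Fokker--Planck equation
$\partial_tp_t=\Ls_{-\nabla\Psi,\sigma^2}\,p_t$, where
$\Ls_{-\nabla\Psi,\sigma^2}\,\mu
=\nabla\cdot(\mu\nabla\Psi)+\frac{\sigma^2}{2}\Delta\mu$
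is understood as a distribution.

We also need the standard fact that \emph{$p_t$ has full support for $t>0$},
and we recall why it holds. Fix $y\in\R^d$, condition on $X_0=x$, and put
\[
  \gamma_s=x+\frac st(y-x),\qquad
  \sigma h_s=\gamma_s-x+\int_0^s\nabla\Psi(\gamma_r)\dd r .
\]
Thus $\gamma$ solves \eqref{eq:sde} with $h$ in place of $W$. If $\nabla\Psi$
is $L$-Lipschitz, Gr\"onwall's inequality gives
$|X_t-y|\le\sigma e^{Lt}\sup_{s\le t}|W_s-h_s|$. For every $\delta>0$, Brownian
motion has positive probability of staying within $\delta$ of $h$ on $[0,t]$.
Hence $p_t$ charges every ball around $y$.

\begin{defn}[Identifiability; \citealp{guan}]\label{def:ident}
Let $(p_t)$ be the marginals of \eqref{eq:sde} with parameters
$(-\nabla\Psi_1,\sigma_1^2)$. This SDE is \emph{identifiable} from
$(p_t)_{t\in[0,T]}$ if no other pair $(-\nabla\Psi_2,\sigma_2^2)$ satisfies
\begin{equation}\label{eq:same}
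  \Ls_{-\nabla\Psi_1,\sigma_1^2}\,p_t=\Ls_{-\nabla\Psi_2,\sigma_2^2}\,p_t
\end{equation}
for all $t\in[0,T]$.
\end{defn}

By \eqref{eq:fp}, any second SDE with the same marginals on $[0,T]$ satisfies
\eqref{eq:same}. Such an SDE can exist, as \citet{lavenant} observed.

\begin{ex}[An invisible change of speed]\label{ex:ou}
Start $\dd X_t=-\alpha X_t\dd t+\sqrt{2\alpha}\dd W_t$ from $\mathcal N(0,1)$.
Whatever the value of $\alpha>0$, every marginal is $\mathcal N(0,1)$.
\end{ex}

\section{IDENTIFIABILITY RESULTS}

We begin with the easy direction, where we follow \citet{guan}. We then prove
that the residual flux vanishes, and read off the main theorem and a version
for two observation times.

\begin{prop}[Constant marginals hide the time scale]\label{prop:easy}
If $p_t=p_0$ for all $t\ge0$, then \eqref{eq:sde} is not identifiable.
\end{prop}

\begin{proof}
By \eqref{eq:fp}, $\Ls_{-\nabla\Psi,\sigma^2}\,p_t=0$. The different pair
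$(-2\nabla\Psi,2\sigma^2)$ has twice this operator, so it satisfies
\eqref{eq:same}. Its SDE is solved by $(X_{2t})_{t\ge0}$, which has the same
marginals.
\end{proof}

The next lemma is the only analytic step. To motivate it, suppose that $\mu$
has a smooth positive density and set $u=V+a\log\mu$. The flux is then
$\mu\nabla u$, and testing $\nabla\cdot(\mu\nabla u)=0$ against $u$ formally
gives $\int|\nabla u|^2\dd\mu=0$. The proof performs this calculation on a
blurred copy of $\mu$, for which every step is legitimate.

\begin{lemma}[The residual flux vanishes]\label{lem:flux}
Let $a\in\R$, let $V\in C^1(\R^d)$ have a $K$-Lipschitz gradient, and let $\mu$
be a probability measure with finite second moment. If
\begin{equation}\label{eq:second}
  \int(a\Delta\varphi-\nabla V\cdot\nabla\varphi)\dd\mu=0
  \qquad\text{for all }\varphi\in C_c^\infty(\R^d),
\end{equation}
then
\begin{equation}\label{eq:first}
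  \int(\varphi\nabla V-a\nabla\varphi)\dd\mu=0
  \qquad\text{for all }\varphi\in C_c^1(\R^d).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Blur.} Take $X\sim\mu$ and an independent $Z$ with density
$\kappa(z)\propto\exp(-\sqrt{1+|z|^2})$, so that $|\nabla\kappa|\le\kappa$. For
$\varepsilon>0$, the variable $Y=X+\varepsilon Z$ has the positive $C^1$
density $\rho(y)=\varepsilon^{-d}\,\E\,\kappa((y-X)/\varepsilon)$, and
$|\nabla\log\rho|\le1/\varepsilon$. Therefore
\[
  u=V+a\log\rho
\]
is $C^1$, with $|\nabla u(y)|\le C_\varepsilon(1+|y|)$ and
$|u(y)|\le C_\varepsilon(1+|y|)^2$.

Apply \eqref{eq:second} to the translates $\varphi(\cdot+\varepsilon z)$,
average over $z\sim\kappa$, and integrate by parts:
\[
  \E[\nabla V(X)\cdot\nabla\varphi(Y)]
  =a\,\E[\Delta\varphi(Y)]
  =-a\,\E[\nabla\log\rho(Y)\cdot\nabla\varphi(Y)].
\]
Since $a\nabla\log\rho=\nabla u-\nabla V$, this reads
\begin{equation}\label{eq:key}
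  \E[\nabla u(Y)\cdot\nabla\varphi(Y)]
  =\E\bigl[(\nabla V(Y)-\nabla V(X))\cdot\nabla\varphi(Y)\bigr].
\end{equation}

\emph{Test with $u$.} By uniform approximation of gradients, \eqref{eq:key}
extends to $\varphi\in C_c^1$. It thus holds for $\varphi_n=\chi(\cdot/n)\,u$,
where $\chi$ is smooth, supported in the unit ball, and equal to $1$ near $0$.
We have $\nabla\varphi_n\to\nabla u$ pointwise. Also
$|\nabla\varphi_n(y)|\le C_\varepsilon'(1+|y|)$ for all $n\ge1$, because
$1+|y|\le2n$ on the support of $\varphi_n$. As $X$ and $Y$ are square
integrable, dominated convergence gives \eqref{eq:key} for $\varphi=u$, with
both sides finite. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:small}
  \E|\nabla u(Y)|^2\le\E|\nabla V(Y)-\nabla V(X)|^2
  \le\varepsilon^2K^2\,\E|Z|^2 .
\end{equation}

\emph{Remove the blur.} For $\varphi\in C_c^1$, integration by parts gives
\[
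  \E[\varphi(Y)\nabla V(Y)-a\nabla\varphi(Y)]=\E[\varphi(Y)\nabla u(Y)].
\]
Let $\varepsilon\to0$. The right side tends to $0$ by \eqref{eq:small}. The
left side tends to the integral in \eqref{eq:first} by bounded convergence.
\end{proof}

\begin{theorem}[{\citealp[Theorem~3.2]{guan}}]\label{thm:main}
Under the hypotheses of Section~\ref{sec:setup}, identifiability of
\eqref{eq:sde} from $(p_t)_{t\in[0,T]}$ fails if and only if $p_t=p_0$ for all
$t\ge0$.
\end{theorem}

\begin{proof}
One direction is Proposition~\ref{prop:easy}. For the other, let two different
parameter pairs satisfy \eqref{eq:same} on $[0,T]$, and put $V=\Psi_1-\Psi_2$
and $a=(\sigma_1^2-\sigma_2^2)/2$. Then \eqref{eq:same} is exactly
\eqref{eq:second} for $\mu=p_t$, so $p_t$ satisfies \eqref{eq:first}.

Suppose $a=0$, and take any $t\in(0,T]$. By \eqref{eq:first}, the continuous
field $\nabla V$ vanishes on the support of $p_t$, which is $\R^d$. The two
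pairs would then coincide. Hence $a\neq0$.

Now take $\varphi=e^{V/a}\psi$ in \eqref{eq:first}, with $\psi\in C_c^\infty$.
The terms containing $\nabla V$ cancel, leaving
$\int\nabla\psi\,e^{V/a}\dd p_t=0$. The locally finite measure $e^{V/a}p_t$
thus has zero distributional gradient, so it is a constant multiple of Lebesgue
measure. Since $p_t$ has mass one,
\begin{equation}\label{eq:gibbs}
  p_t(\mathrm{d}x)=\frac{e^{-V(x)/a}\dd x}{\int e^{-V(y)/a}\dd y}.
\end{equation}
The right side does not involve $t$, so $p_t=p_0$ on $[0,T]$. By the Markov
property, $p_T=p_0$ implies $p_{t+T}=p_t$ for all $t\ge0$. Therefore $p_t=p_0$
for all $t\ge0$.
\end{proof}

The derivation of $a\ne0$ and of \eqref{eq:gibbs} used \eqref{eq:same} at just
one positive time. This also shortens the passage to finitely many
observations. \citet[Corollary~3.3]{guan} treat three marginals and $C^\infty$
potentials, using density estimates and an H-theorem. We retain only their
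accumulation-point argument, which they trace to \citet{hashimoto}.

\begin{cor}[Two marginals suffice]\label{cor:two}
Let $\mathcal S$ be a countable set of SDEs as in Section~\ref{sec:setup}, each
with a specified initial law, and let $(p_t)$ be the marginals of one of them.
Let $t_1,t_2>0$ be random times whose laws have no atoms. Almost surely, if
$p_{t_1}\ne p_{t_2}$, then every member of $\mathcal S$ with these marginals at
$t_1$ and $t_2$ has the true drift and diffusivity.
\end{cor}

\begin{proof}
By countability, it is enough to rule out one fixed competitor with different
parameters. Let $(q_t)$ be its marginals and $I=\{t>0:p_t=q_t\}$. If $t\in I$
is not isolated in $I$, then for every $\varphi\in C_c^\infty$ the
differentiable function $s\mapsto\int\varphi\dd(p_s-q_s)$ has derivative zero
at $t$. By \eqref{eq:fp} and $p_t=q_t$, equation \eqref{eq:same} holds at $t$,
and hence so does \eqref{eq:gibbs}. All non-isolated points of $I$ therefore
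carry the same marginal. The isolated points form a countable set, which $t_1$
and $t_2$ almost surely avoid. So, almost surely, $t_1,t_2\in I$ forces
$p_{t_1}=p_{t_2}$.
\end{proof}

\section{RELATED WORKS}\label{sec:related}

\paragraph{Identifiability from marginals.}
Recovery of a gradient drift when $\sigma^2$ is known goes back to
\citet{hashimoto}. \citet{lavenant} allow time-dependent potentials, working on
a compact manifold with an initial law of finite entropy.
Theorem~\ref{thm:main}, its easy direction, and the reduction to the residual
equation \eqref{eq:second} are due to \citet{guan}, and theirs is the only
earlier proof that we know of. More recent work concerns other model classes.
\citet{nguyen} study non-gradient drifts with known diffusivity. \citet{yu}
identify sufficiently smooth drifts and state-dependent diffusions for a
comeager set of initial densities. Neither result contains
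Theorem~\ref{thm:main}, which covers every non-stationary initial law with
finite second moment.

\paragraph{Stationary Fokker--Planck equations.}
The statement of Lemma~\ref{lem:flux} is not new. For $a=0$ it is the
orthogonality of gradients and divergence-free fields in $L^2(\mu)$
\citep[Chapter~8]{ags}. For $a\neq0$ it can be deduced from \citet{br}, the
closest precursor of our argument; see also \citet[Chapter~3]{bkrs}. They show
that a stationary probability measure with a square-integrable drift has a
Sobolev density, whose logarithmic gradient is, for unit diffusion coefficient,
the projection of the drift onto the closure of the gradients. The idea of
convolving the equation and testing with the logarithm of the smoothed density
is theirs.

That route first bounds the Fisher information, then obtains a Sobolev density
by compactness, and then identifies its logarithmic gradient. We instead put
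$V$ into the test function \emph{before} removing the blur. The bound
\eqref{eq:small} then tends to zero instead of merely staying finite. No
compactness, Sobolev space or projection is needed, and the case $a=0$ is
covered as well.

\paragraph{Other borrowed devices.}
The left side of \eqref{eq:small} is the familiar dissipation of free energy
\citep{jko}. Bounding the smoothing error by the Lipschitz constant of the
drift is an elementary commutator estimate in the spirit of \citet{dl}. Kernels
that dominate their own derivatives were used for Fokker--Planck equations by
\citet{figalli}. Here such a kernel makes $\log\rho$ Lipschitz, so the
logarithm never has to be truncated.

\section{CONCLUSIONS}

Two gradient-flow SDEs with the same marginals have the same probability flux.
If their parameters differ, this equality prescribes the marginal through
\eqref{eq:gibbs}, and the population cannot evolve. The equality of fluxes
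follows from the single estimate \eqref{eq:small}, so the characterization of
\citet{guan} needs no regularity theory, no uniqueness theorem for
Fokker--Planck equations, and no entropy on path space.

\paragraph{Limitations and future work.}
Our test function requires the two drifts to differ by a gradient, whereas the
uniqueness theorem of \citet{bkrs} also applies to other drifts. Like the
original results, ours assume exact marginals, and Corollary~\ref{cor:two}
needs random times and a countable candidate set. Since \eqref{eq:small} is
quantitative, it may be a useful starting point for stability bounds when
\eqref{eq:same} holds only approximately.

\begin{thebibliography}{99}

\bibitem[Ambrosio et~al.(2008)]{ags}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability
Measures}. Birkh\"auser, second edition, 2008.

\bibitem[Bogachev and R\"ockner(1995)]{br}
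V.~I. Bogachev and M.~R\"ockner.
Regularity of invariant measures on finite and infinite dimensional spaces and
applications. \emph{Journal of Functional Analysis}, 133(1):168--223, 1995.

\bibitem[Bogachev et~al.(2015)]{bkrs}
V.~I. Bogachev, N.~V. Krylov, M.~R\"ockner, and S.~V. Shaposhnikov.
\emph{Fokker--Planck--Kolmogorov Equations}. American Mathematical Society,
2015.

\bibitem[DiPerna and Lions(1989)]{dl}
R.~J. DiPerna and P.-L. Lions.
Ordinary differential equations, transport theory and Sobolev spaces.
\emph{Inventiones Mathematicae}, 98:511--547, 1989.

\bibitem[Figalli(2008)]{figalli}
A.~Figalli.
Existence and uniqueness of martingale solutions for SDEs with rough or
degenerate coefficients. \emph{Journal of Functional Analysis},
254(1):109--153, 2008.

\bibitem[Guan et~al.(2026)]{guan}
V.~Guan, J.~Janssen, N.~Lanzetti, A.~Terpin, G.~Schiebinger, and E.~Robeva.
Gradient-flow SDEs have unique transient population dynamics.
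In \emph{AISTATS}, PMLR 300, 2026. arXiv:2505.21770.

\bibitem[Hashimoto et~al.(2016)]{hashimoto}
T.~Hashimoto, D.~Gifford, and T.~Jaakkola.
Learning population-level diffusions with generative RNNs.
In \emph{ICML}, 2016.

\bibitem[Jordan et~al.(1998)]{jko}
R.~Jordan, D.~Kinderlehrer, and F.~Otto.
The variational formulation of the Fokker--Planck equation.
\emph{SIAM Journal on Mathematical Analysis}, 29(1):1--17, 1998.

\bibitem[Lavenant et~al.(2024)]{lavenant}
H.~Lavenant, S.~Zhang, Y.-H. Kim, and G.~Schiebinger.
Toward a mathematical theory of trajectory inference.
\emph{Annals of Applied Probability}, 34(1A):428--500, 2024. arXiv:2102.09204.

\bibitem[Nguyen and Malysheva(2026)]{nguyen}
N.~D. Nguyen and V.~Malysheva.
Beyond gradient flow: identifiability and recovery from distribution snapshots.
arXiv:2609.35060, 2026.

\bibitem[Weinreb et~al.(2018)]{weinreb}
C.~Weinreb, S.~Wolock, B.~K. Tusi, M.~Socolovsky, and A.~M. Klein.
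Fundamental limits on dynamic inference from single-cell snapshots.
\emph{Proceedings of the National Academy of Sciences}, 115(10):E2467--E2476,
2018.

\bibitem[Yu and Li(2026)]{yu}
P.~Yu and Q.~Li.
On the identifiability of autonomous stochastic differential equations from
time marginals. arXiv:2612.19814, 2026.

\end{thebibliography}

\end{document}
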